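# Multiscale Output Codes: The Optimal Rate for Black-Box Agnostic Reductions to Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast cost-sensitive classification can be reduced to binary classification when regret is measured against a hypothesis class that is accessible only through the binary learner. Let rewards lie in $[0,1]^k$ with expected sum at most $Z\ge1$, and let the learner have negligible regret. In the worst case over $k$, the optimal regret after $T\ge2$ rounds of training is
$$\Theta\left(\min\left\{1,\frac{Z}{T\log T}\right\}\right).$$
The upper bound uses one call per round and polynomial computation. The lower bound allows arbitrary encodings, unlimited computation, and any budget of samples and parallel calls that does not grow with the feature space. Three consequences follow.

1. For multiclass classification with an unrestricted number of labels, regret $\epsilon$ takes $\Theta(1/(\epsilon\log(1/\epsilon)))$ rounds.
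2. For arbitrary bounded costs on $k$ labels, a sufficiently small constant regret takes $\Theta(k/\log k)$ rounds. Against the Bayes classifier, one round is known to suffice.
3. If one experiment is at least as informative as a $k$-outcome experiment for all two-action problems, then $T$ copies of it simulate the latter to total variation $O(k/(T\log T))$. Capped at 1, this is tight for $k$ at least a constant multiple of $T$.

## 1 Introduction

**Background:** A learning reduction solves a problem with many choices by calling an algorithm for problems with two. The SECOC reduction of Langford and Beygelzimer [14] does this for any cost-sensitive problem in a single round of training. If the binary classifier is nearly Bayes optimal, then so is the decoded classifier.

Learning algorithms usually promise something else: to do nearly as well as the best member of some class. For the problems created by random output codes, a class of small capacity can be far from Bayes optimal [7]. In discussing online learning, Langford and Beygelzimer treat the difference between the two benchmarks as inessential [14, Section 4.5]. A later survey asks whether reductions can be made to respect representations [3].

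**Motivation:** The natural statement to want is this. Suppose a hypothesis $h$ makes good choices, and the binary learner does as well as $h$ on every yes/no question we pose. Then we should be able to choose as well as $h$. We show that this is possible, and find the number of sequential rounds of training it takes.

1. **Upper bound** (Theorem 1). An adaptive code that mixes subsets of many densities has regret $O(Z/(T\log T))$ plus twice the learner's importance weighted regret, for any number of labels.
2. **Lower bound** (Theorem 2). No black-box reduction improves on this rate in the worst case over $k$. This covers codes, trees, tournaments, boosting, and encodings that merge many examples into one.
3. **One round** (Corollaries 4 and 5). With three labels, every black-box output code can be forced to have regret arbitrarily close to $1/12$. The same happens online.

**General Comment:** Regret against a class can be negative. A learner may ignore what $h$ knows and make up the difference with other knowledge, which answers binary questions well but is of little use for choosing a label. Both bounds measure how long this can go on. As in [14], the learner is an oracle, and we do not analyze its sample complexity.

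**Context:** Output codes are due to Dietterich and Bakiri [8]. Error-correcting tournaments [2] remove the square root in SECOC's multiclass bound using depth $O(\log k)$, again with the Bayes benchmark.

Guarantees against a class can be obtained by iterative methods, such as multicalibration and omniprediction [10, 11] and agnostic multiclass boosting [18]. We know of no earlier bound for the present problem that decays faster than $1/\sqrt T$, and of no earlier lower bound on its number of rounds. Our update is a conditional gradient step, for which $1/T$ is the customary rate [12]. The further logarithm comes from the code.

Giving the oracle a fresh signal in each round is the strategy of the lower bounds for parallel boosting [13, 16], where the oracle is a weak learner. Ours is almost optimal on every query. Casacuberta et al. [5] bound the number of calls needed to a different oracle, for conditional multiaccuracy.

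Comparing signals by two-action problems goes back to Blackwell [4]. The product step in Lemma 4 is a form of the monotonicity of zonoid inclusion under tensor products [1]. Lemma 5 is in the spirit of Bernoulli factories [17].

## 2 The MOC Reduction

We use rewards. A cost vector $c\in[0,1]^k$ becomes $r_i=\max_jc_j-c_i$, which changes no regret. Write $|r|=\sum_ir_i$ and $a_+=\max\{a,0\}$. Let $I(\cdot)$ be the indicator, $e_i$ the $i$th unit vector, and $\log$ the logarithm to base 2.

**Definition 1.** A *cost-sensitive problem* is a distribution $D$ on $X\times[0,1]^k$. A randomized classifier $q$ assigns to each $x$ a probability vector on labels. Its value is $V(q)=E\langle q(x),r\rangle$, and its *regret* against a class $H$ of classifiers is $\sup_{h\in H}V(h)-V(q)$. The problem is *multiclass* if $r$ is always one of the $e_i$.

Throughout, $Z\ge1$ is an upper bound on $E|r|$. We can always take $Z=k$, and for multiclass problems $Z=1$.

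**Definition 2.** A *binary problem* of order $m$ is a finite set $W$ and a randomized map from $m$ examples to a pair $(w,\phi)\in W\times\mathbb R$. Applied to independent draws from $D$, it creates an example with features $(x_1,\dots,x_m,w)$, label $I(\phi>0)$ and importance $|\phi|$. The *gain* of a $\{0,1\}$-valued classifier $b$ is $E[\phi\, b(x_1,\dots,x_m,w)]$. The problem is *plain* if $m=|W|=1$.

The importance weighted loss of $b$ is $E\phi_+$ minus its gain.

**Definition 3.** The *induced class* of $H$ consists of the classifiers $g(w,h(x_1),\dots,h(x_m))$, where $h\in H$ and $g$ is any Boolean-valued function. A *$\tau$-learner* for $H$ answers each binary problem with a classifier whose gain is at least the best gain in the induced class, minus $\tau$. The answer need not lie in that class.

For a plain problem, the induced class consists of the functions $I(h(x)\in s)$ for subsets $s$ of labels.

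**Definition 4.** A *$T$-round black-box reduction* is given $X$ and $k$, but not $D$ or $H$. It has a budget $Q$, which may depend arbitrarily on $k,T,Z,\tau$ but not on $X$. It draws at most $Q$ examples and poses at most $Q$ binary problems, each with $m,|W|,|\phi|\le Q$, in $T$ batches. Each batch, and the final randomized classifier, may be any function of the sample, random coins, and the complete tables of all earlier answers.

**The code.** The multiscale output code (MOC) reduction keeps a score vector $y\in\mathbb R^k$ for each $x$. Let
$$\psi(a)=a+e^{-a}-1,\qquad \Phi(y)=\sum_i\psi(y_i).$$
The reduction works in phases. A phase has a parameter $A$ and maintains $\Phi(y)\le A$. It uses
$$L=\lfloor\tfrac1{10}\log A\rfloor,\qquad \lambda=\frac{L}{4C_0},\qquad \kappa=\frac{2^{-L}}{18},$$
where $C_0\ge1$ is the absolute constant of Lemma 1. We always have $A\ge A_0$, an absolute constant large enough that $1\le\lambda\le A^{1/2}$ and that the inequalities below marked "for large $A$" hold.

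Given $y$, call label $i$ *heavy* if $\psi(y_i)>4\lambda$. Divide the other labels into *blocks* as follows. Those with $y_i=0$ form one block. Group the rest by the sign of $y_i$ and by the integer part of $\ln|y_i|/\ln(1+A^{-3/4})$. Then cut each group greedily into blocks $B$ with $\sum_{i\in B}y_i^2\le A^{3/10}$.

A *row* of $\mathrm{Code}(y)$ has a subset $s$, a weight $\mu$, a vector $z$ and a price $\pi$. A heavy label $i$ contributes one row, with $s=\{i\}$, $z=e_i$ and $\mu=\pi=1$.

A block $B$ contributes rows at each density $p=2^{-1},\dots,2^{-L}$. Take a sample space of 4-wise independent bits $(\xi_i)_{i\in B}$ with mean $p$. Each point $\xi$ of the space gives a row with
$$s=\{i:\xi_i=1\},\qquad \mu=\frac{\Pr(\xi)}{pL},\qquad z_i=\frac{\xi_i-\bar\xi}{1-p}+\frac1{|B|}\quad(i\in B),$$
and $z_i=0$ outside $B$. A bar denotes an average over $B$. With $y_{\min}=\min_{i\in B}y_i$, the price is
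$$\pi=1+d^*(\langle\delta,z\rangle-\kappa)_+,\qquad\text{where } d^*=e^{-y_{\min}},\quad \delta_i=1-e^{y_{\min}-y_i}.$$

---
**Algorithm 1** MOC-Train (problem $D$, binary learner, number of rounds $T$)

For each round $t$ that Algorithm 2 performs, let $b_t$ be the learner's answer to the following binary problem.

1. Given $(x,r)$, run Algorithm 2 with $b_1,\dots,b_{t-1}$ through step (i) of round $t$. Let $P=\langle y,r\rangle/A$.
2. Pick one of the $M$ rows of $\mathrm{Code}(y)$ uniformly at random.
3. Output $w=s$ and $\phi=M\mu\,(\langle z,r\rangle-\pi P)$.

---
**Algorithm 2** MOC-Predict (classifiers $b_1,b_2,\dots$, example $x$)

1. Let $q=e_1$.
2. For $A=A_0,2A_0,4A_0,\dots$, as long as the whole phase fits within a total of $T$ rounds:
   - (a) Let $y=Aq$.
   - (b) For each of the next $\lceil2A/\lambda\rceil$ rounds $t$:
     - (i) Set to zero every $y_i$ with $|y_i|<1/A$.
     - (ii) Summing over the rows of $\mathrm{Code}(y)$, let $u=\sum\mu\,b_t(x,s)\,z$ and $\nu=\sum\mu\,b_t(x,s)\,\pi$.
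     - (iii) Replace $y$ by $(1-\lambda\nu/A)\,y+\lambda u$.
   - (c) Let $q_i=(y_i-1)_+/A$, and put any remaining probability on label 1.
3. Return $q$.

---

Making $s$ a feature is the single classifier trick of [14]. Alternatively, each round can be split by $s$ into $2^k$ plain problems, whose regrets add.

For the sample spaces, use the standard construction: evaluate a random polynomial of degree at most 3 over a field of characteristic 2 with at least $\max\{|B|,2^L\}$ elements, and test whether the first $\log(1/p)$ bits are zero. Both algorithms then use $\mathrm{poly}(k,T)$ real operations and classifier evaluations per example, and $|\phi|\le\mathrm{poly}(k,T)$. Neither needs to know $Z$.

## 3 The Main Theorem

**Theorem 1.** (MOC Regret Transform) *There is an absolute constant $C$ such that the following holds for all $k$, all $T\ge2$, $\tau\ge0$, $Z\ge1$, all $D$ with $E|r|\le Z$, and all classifiers $h$. Suppose that in each round of MOC-Train, the gain of $b_t$ is at least the gain of $(x,s)\mapsto I(h(x)\in s)$, minus $\tau$. Then the output $q$ of MOC-Predict satisfies*
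$$V(h)-V(q)\le\frac{CZ}{T\log T}+2\tau .$$

A $\tau$-learner for $H$ meets the hypothesis for every $h\in H$.

The proof has two parts. First, the scores stay within their budget whatever the learner answers, even though the step size $\lambda$ grows like $\log A$. Second, good answers increase the value of the scores.

We use these elementary facts. The function $\psi$ is convex and nonnegative, with $\psi(0)=0$ and $\psi'<1$. For all $a$,
$$|a|\le\psi(a)+1,\qquad a^2\le(\psi(a)+3)\,\psi(a).\tag{1}$$
For $a\le0$, both follow from $\psi(a)\ge a^2/2$. For $a\ge0$, the first is immediate, and the second follows from it and $e^{-a}\ge(2-a)/(2+a)$. Also,
$$\psi(a)=\max_{v<1}\,\big(va-\rho(v)\big),\qquad \rho(v)=v+(1-v)\ln(1-v)\ge0.\tag{2}$$

For 4-wise independent bits $\xi_i$ of mean $p\le1/2$, let
$$S_p(v)=\sum_iY_i,\qquad Y_i=v_i\,\frac{\xi_i-p}{1-p}.$$

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, whenever all $v_i<1$,*
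$$\sum_{p\in\{1/2,1/4,\dots\}}\frac1p\,E\,(S_p(v)-1)_+\le C_0\sum_i\rho(v_i).$$

*Proof.* For $|v|\le1$ we have $\rho(v)\ge v^2/4$, since $\rho''\ge1/2$ there. For $v\le-1$, the inequality $\ln(1+a)\ge2a/(2+a)$ gives
$$\rho(v)\ge\tfrac13|v|\log(1+|v|)\ge\tfrac13|v|.$$
Each $Y_i$ has mean zero and variance at most $2pv_i^2$. If $v_i<0$, then $Y_i\le2p|v_i|$. Let $R=\sum_i\rho(v_i)$, which we may assume positive, and let $\eta=pR$.

*Dense scales: $\eta\ge1/12$.* Let $c=\sqrt{12\eta}\ge1$. The terms with $|v_i|\le c$ satisfy $v_i^2\le4c\rho(v_i)$, so their sum has variance at most $8c\eta$. The other terms have $v_i<0$. Hence
$$\frac1pE(S_p-1)_+\le\frac{\sqrt{8c\eta}}p+2\sum_{|v_i|>c}|v_i|\le6R\eta^{-1/4}+2\sum_{|v_i|>c}|v_i|.$$
The first term sums geometrically over these scales to $O(R)$. An index with $|v_i|>1$ appears in the second term at no more than $1+2\log|v_i|\le3\log(1+|v_i|)$ scales. So the second term sums to at most $18R$.

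*Sparse scales: $\eta<1/12$.* The terms with $v_i<-1$ total at most $6\eta<1/2$. Let $U$ be the sum of the remaining terms, and restrict the sums below to them. They satisfy $|Y_i|\le1$, and $U$ has variance $\sigma^2\le8\eta$.

We have $(S_p-1)_+\le f:=(U+6\eta-1)_+$. Suppose $f>0$, so that $U>1/2$. If $\sum_iY_i^2\le U^2/2$, then
$$f\le U\le8U^4\le32\Big(\sum_{i\ne l}Y_iY_l\Big)^2.$$
Otherwise $\sum_iY_i^2>1/8$. Since $f\le|U-Y_i|+6\eta$ for every $i$, we then have
$$f\le8\sum_iY_i^2\,(|U-Y_i|+6\eta).$$
By 4-wise independence, $E(\sum_{i\ne l}Y_iY_l)^2\le2\sigma^4$ and $E[\,|U-Y_i|\mid\xi_i]\le\sigma$. Adding the two bounds gives
$$Ef\le64\sigma^4+8\sigma^2(\sigma+6\eta)=O(\eta^{3/2}).$$
Dividing by $p$ gives $O(R\sqrt\eta)$, which also sums geometrically to $O(R)$. □

**Lemma 2.** *Assign an arbitrary bit $b$ to each row of a block $B$, and let $u=\sum\mu bz$. Then*
$$\sum_{i\in B}\psi(2\lambda u_i)\le(1-\kappa)\,2\lambda\sum_{i\in B}u_i.$$

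*Proof.* Every row satisfies
$$\sum_iz_i=1,\qquad|z_i|\le3,\qquad\langle v,z\rangle=\bar v+S_p(v-\bar v)\quad\text{for all }v\in\mathbb R^B.\tag{3}$$
Take $v$ with all $v_i<1$. Put $\theta=1-\bar v>0$ and $v'=(v-\bar v)/\theta$. Then $v_i'<1$ and $\langle v,z\rangle-1=\theta(S_p(v')-1)$. Expanding $\rho$ gives
$$\theta\sum_i\rho(v_i')=\sum_i\rho(v_i)-|B|\rho(\bar v)\le\sum_i\rho(v_i).$$
By Lemma 1 and the choice of $\lambda$,
$$4\lambda\Big(\langle v,u\rangle-\sum_iu_i\Big)\le\frac\theta{C_0}\sum_p\frac1pE(S_p(v')-1)_+\le\sum_i\rho(v_i).$$
Maximizing over $v$ using (2), we get
$$\sum_i\psi(4\lambda u_i)\le4\lambda\sum_iu_i.\tag{4}$$

It remains to gain the factor $1-\kappa$. We have $\psi(2a)-2\psi(a)=(1-e^{-a})^2$, and this quantity is at least:

- $\psi(2a)/2$ for $a\le0$, because the power series gives $\psi(2a)\ge4\psi(a)$;
- $a^2/3\ge\psi(2a)/6$ for $0\le a\le1$;
- $1/3\ge\psi(2a)/(6a)$ for $a\ge1$.

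Thus $\psi(a)\le(1-\kappa)\psi(2a)/2$ for all $a\le3\cdot2^L$. The rows of $B$ have total weight at most $2^{L+1}/L$, so $2\lambda|u_i|\le3\cdot2^L$. Apply the last bound with $a=2\lambda u_i$, and then (4). □

**Lemma 3.** *Suppose $\Phi(y)\le A$ and every nonzero $y_i$ has $|y_i|\ge1/A$. Then $\mathrm{Code}(y)$ has the following properties.*

- *(a) For each label $i$, $\ \sum_{s\ni i}\mu z=e_i$ and $1\le\sum_{s\ni i}\mu\pi\le1+1/A$.*
- *(b) $\sum\mu\pi\le A/(2\lambda)$.*
- *(c) For any bits $b$, with $u=\sum\mu bz$ and $\nu=\sum\mu b\pi$, we have $\Phi(y+2\lambda u)\le\Phi(y)+2\lambda\nu$.*

*Proof.* We first count blocks. By (1), labels that are not heavy have $|y_i|\le4\lambda+1$, and their squared scores sum to at most $(4\lambda+3)A$. So there are $O(A^{3/4}\log A)$ groups. For large $A$, each such $y_i^2$ is at most $A^{3/10}/2$, and so every block but the last in its group has $\sum y_i^2\ge A^{3/10}/2$. The number of blocks is therefore at most $A^{4/5}$ for large $A$.

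Next we bound prices. In a block, $0\le\delta_i\le y_i-y_{\min}\le A^{-3/4}|y_i|$, so $\|\delta\|^2\le A^{-6/5}$. By (1), $d^*\le8\lambda+2$.

By (3), at each density $\langle\delta,z\rangle$ has mean $\bar\delta$, and it has mean $\delta_i$ conditional on $\xi_i=1$. In both cases its variance is at most $\|\delta\|^2$. Since $(a-\kappa)_+\le a^2/(4\kappa)$, in both cases the mean of $\pi-1$ is at most
$$\frac{d^*\|\delta\|^2}{2\kappa}\le9(8\lambda+2)A^{-11/10}\le\frac1A\tag{5}$$
for large $A$.

(a) This is immediate for heavy labels. For $i$ in a block, a $\mu$-weighted sum over rows containing $i$ is an average over $p$ of expectations conditional on $\xi_i=1$. Since $E[\xi\mid\xi_i=1]=p\mathbf1+(1-p)e_i$, we have $E[z\mid\xi_i=1]=e_i$. The price bound is (5).

(b) Heavy labels contribute at most $A/(4\lambda)$. By (5), the blocks contribute at most $A^{4/5}\cdot2^{L+2}\le4A^{9/10}$. This is at most $A/(4\lambda)$ for large $A$.

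(c) A heavy label increases $\Phi$ by at most $2\lambda b$, since $\psi'<1$. For a block, let $d_i=e^{-y_i}=d^*(1-\delta_i)$. We have the identity
$$\psi(y_i+a)-\psi(y_i)=(1-d_i)\,a+d_i\,\psi(a).$$
By Lemma 2, the block increases $\Phi$ by at most
$$2\lambda\sum_{i\in B}\big(1-d_i+(1-\kappa)d^*\big)u_i=2\lambda\sum\mu b\,\big(1+d^*(\langle\delta,z\rangle-\kappa)\big)\le2\lambda\sum\mu b\pi,$$
where the last two sums run over the rows of $B$. □

*Proof of Theorem 1.* **The budget.** A phase starts with $\Phi(Aq)\le A$, because $\psi(a)\le a$ for $a\ge0$. Step (i) cannot increase $\Phi$. Step (iii) produces the midpoint of $y+2\lambda u$ and $(1-2\lambda\nu/A)y$, and Lemma 3(b) gives $0\le2\lambda\nu/A\le1$. By convexity and Lemma 3(c), the new potential is at most
$$\tfrac12(A+2\lambda\nu)+\tfrac12(1-2\lambda\nu/A)A=A.$$
So $\Phi(y)\le A$ throughout, for every $x$. Since $(y_i-1)_+\le\psi(y_i)$, step (c) yields a probability vector.

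**One round.** Let $P=\langle y,r\rangle/A$. By (1), $|P|\le1+|r|/A$, so $E|P|\le2Z$. The gain of $b_t$ is $E[\langle u,r\rangle-\nu P]$, and step (iii) increases $EP$ by exactly $\lambda/A$ times this gain.

By Lemma 3(a), the gain of $I(h(x)\in s)$ is at least $V(h)-EP-2Z/A$. Step (i) decreases $EP$ by at most $Z/A^2$. As $\lambda\ge1$, one round takes $\Delta=V(h)-EP$ to at most
$$\Big(1-\frac\lambda A\Big)\Delta+\frac\lambda A\Big(\frac{3Z}A+\tau\Big).$$

**One phase.** At the start, $EP=V(q)$. At the end, $V(q)\ge EP-Z/A$. Since $(1-\lambda/A)^{\lceil2A/\lambda\rceil}\le1/4$, the phase takes $R=V(h)-V(q)$ to at most
$$R_+/4+4Z/A+\tau.$$
Initially $R\le1$. By induction, after the phase with parameter $A$,
$$R\le\max\{8,A_0\}\,Z/A+2\tau.$$

The phases up to $A$ take $O(A/\log A)$ rounds in total, so the last phase that fits has $A=\Omega(T\log T)$. If no phase fits, then $T$ is bounded by an absolute constant, and the theorem holds for large enough $C$. □

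## 4 Applications and Corollaries

The lower bounds in this section come from Section 5.

### 4.1 Unweighted Classification

**Corollary 1.** (Binary Regret Transform) *Compose MOC with rejection sampling on the importances [19]. Suppose that in each round the error rate of the learned classifier exceeds that of $I(h(x)\in s)$ by at most $\epsilon$. Then*
$$V(h)-V(q)=O\Big(\frac Z{T\log T}+TZ\epsilon\Big).$$

*Proof.* Rejection sampling divides all differences in loss by $E|\phi|$, so we may take $\tau$ to be the largest value of $\epsilon E|\phi|$ over the rounds. By (3), Lemma 3(b) and $E|P|\le2Z$,
$$E|\phi|\le6A^{1/10}Z+AZ/\lambda=O(TZ),$$
because $A/\lambda\le T$. □

### 4.2 The Number of Rounds

**Corollary 2.** (Optimal Rates) *Consider black-box reductions using a $\tau$-learner, where $\tau>0$ may be as small as the reduction wishes.*

1. *For $T\ge2$ and $Z\ge1$, the optimal regret in the worst case over $k$ is $\Theta(\min\{1,Z/(T\log T)\})$. For multiclass problems it is $\Theta(1/(T\log T))$.*
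2. *There is a constant $\epsilon_0>0$ such that, for unrestricted rewards on $k$ labels and $1/\log k\le\epsilon\le\epsilon_0$, regret $\epsilon$ takes $\Theta(k/(\epsilon\log k))$ rounds.*

*Proof.* The upper bounds follow from Theorem 1.

For the first lower bound, use Theorem 2 with $k=\max\{\lceil C'T\rceil,\lceil Z\rceil\}$. If $k=\lceil C'T\rceil$, then $\max\{k,T\log k\}=O(T\log T)$. Otherwise $Z\ge k/2$. In that case either $k\le T^3$, so that $\log k\le3\log T$, or $T\log k=O(k)$.

For the second, take $Z=k$ and $\epsilon_0<c$. Theorem 2 forces $T>k/C'$ or $T\ge ck/(\epsilon\log k)$. □

In particular, predicting $n$-bit outputs under arbitrary bounded losses takes $\Omega(2^n/n)$ rounds, even for a small constant regret.

### 4.3 Comparison of Experiments

An experiment is a family of distributions indexed by a state. Take the states and outcomes to be finite in number. An experiment $\mathcal F$ is at least as informative as $\mathcal E$ for all two-action problems exactly when every event of $\mathcal E$ has a randomized test on $\mathcal F$ with the same probability in every state [4].

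**Corollary 3.** *Suppose this holds and $\mathcal E$ has $k$ outcomes. From $T\ge2$ independent observations of $\mathcal F$, one can generate an outcome whose law is within total variation $O(\min\{1,k/(T\log T)\})$ of that of $\mathcal E$, in every state. The order is optimal for $k\ge C'T$.*

*Proof.* Run MOC-Predict, letting $b_t(\cdot,s)$ be the test for $s$ applied to the $t$th observation. Fix a state and an outcome $i$. Let $x$ consist of the observations, the coins of the tests, and an independent observation $h$ of $\mathcal E$. Let $r=e_i$ always.

The code in round $t$ depends only on earlier rounds, so the hypothesis of Theorem 1 holds with $\tau=0$. Thus $i$ is generated with probability at least $\Pr(h=i)-C/(T\log T)$. The predictor does not depend on the state or on $i$, so we may sum over $i$.

For the lower bound, take $\mathcal E=h$ and $\mathcal F=G$ from Section 5.3. A simulation within total variation $d$ in every state has value at least $Er_h-d$. Hence $d\ge\Gamma=\Omega(\min\{1,k/(T\log k)\})$. This has the stated order: the two logarithms are comparable when $T\ge\sqrt k$, and otherwise both minima are of constant order. □

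## 5 No Black-Box Reduction Can Converge Faster

**Theorem 2.** (Round Lower Bound) *There are absolute constants $c,C'>0$ such that the following holds for all $T\ge1$, $k\ge C'T$, $1\le Z\le k$ and $\tau>0$. For every $T$-round black-box reduction there are a finite $X$, a problem with $|r|\le Z$ always, a class $H$ of size at most $1+T2^k$, and a $\tau$-learner for $H$, such that with probability at least $0.99$ the regret is at least*
$$\frac{cZ}{\max\{k,\,T\log k\}}.$$
*For $Z=1$ the problem can be taken to be multiclass. The learner answers every plain problem with a member of the induced class.*

Since $\log|H|=O(k)$, the class is statistically easy to learn for anyone who knows it.

### 5.1 Mimics

Let $\omega$ be a random state with finitely many values, which determines a reward vector $r$. Let $h$ be a random label. A *mimic* of $h$ is a random Boolean function $G$ on subsets of labels such that
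$$\Pr(G(s)=1\mid\omega)=\Pr(h\in s\mid\omega)\qquad\text{for every }s.$$
A mimic answers each single question with the same probabilities as $h$, but its answers need not be consistent with any one label.

Let $G_1,\dots,G_T$ be copies of $G$ such that $h,G_1,\dots,G_T$ are independent given $\omega$. Define the *gap*
$$\Gamma=Er_h-E\max_iE[r_i\mid G_1,\dots,G_T].$$

**Lemma 4.** *Given a mimic, a $T$-round black-box reduction, and $\tau,\beta>0$, there is an instance on which the regret is at least $\Gamma-\beta$ with probability at least $1-\beta$. Its feature space is finite, its reward vectors are values of $r$, and its class and learner are as in Theorem 2.*

*Proof.* Let $X=\{1,\dots,N\}$. For each $x$, independently draw a record $(\omega,h,G_1,\dots,G_T)(x)$. Let $D$ pick $x$ uniformly and return $(x,r(x))$. Let $H$ consist of $h$ and the hypotheses $h_{t,s}(x)=1+G_t(x)(s)$.

**Lifts.** We define the *$t$-lift* of each member of the induced class. If the member is built from $h_{t',s}$, replace that hypothesis by $h_{t,s}$. If it is $g(w,h(x_1),\dots,h(x_m))$, set $g_m=g$, and for $l=m,\dots,1$ set
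$$g_{l-1}(w,i_1,\dots,i_{l-1})=G_t(x_l)\big(\{i:g_l(w,i_1,\dots,i_{l-1},i)=1\}\big).$$
The lift is $g_0(w)$.

Suppose the $x_l$ are distinct, and condition on all the states. The quantities $g_l(w,h(x_1),\dots,h(x_l))$ then have the same mean for every $l$. Indeed, consecutive ones differ by exchanging $I(h(x_l)\in s)$ for $G_t(x_l)(s)$, where $s$ depends only on other records. So the lift has the same mean as the original. This remains true if we also condition on the tables $G_1,\dots,G_{t-1}$.

**The learner.** Let $\mathcal M_t$ be the set of all $t'$-lifts with $t'\le t$. The learner returns a valid answer from $\mathcal M_t$ for the least $t$ possible. If there is none, it returns a best member of the induced class. It is always a $\tau$-learner. For plain problems, every lift is itself in the induced class.

**Simulated runs.** Fix the reduction's coins and sample points, which are independent of the records. A *transcript* lists a reward vector for each sample point and, for each call in each round $t$, the name of a member of $\mathcal M_t$. A name specifies $t'$, $g$ and the index of a hypothesis. Identifying each $W$ with a subset of $\{1,\dots,\lfloor Q\rfloor\}$, the number of transcripts is bounded independently of $N$.

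Each transcript defines a simulated run, in which the reduction is fed the listed rewards and the named classifiers. A name that does not fit the problem posed is read as the constant 0. In this run, the problems of round $t$ are functions of the tables $G_1,\dots,G_{t-1}$, and the output is a function of $G_1,\dots,G_T$.

Consider a problem in round $t$ of a simulated run. Condition on all states and on $G_1,\dots,G_{t-1}$. This fixes the distribution of the binary examples, and leaves the rest of the records independent across $x$.

Members of the induced class built from $h_{t',s}$ with $t'\le t$ already lie in $\mathcal M_t$. For any other member, consider its gain minus the gain of its $t$-lift. Tuples of distinct points contribute mean zero, so the mean is at most $Qm^2/N$. Changing one record changes the difference by at most $2Qm/N$. By McDiarmid's inequality, the difference exceeds $\tau$ with probability $o(1)$ as $N\to\infty$.

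Take a union bound over transcripts, calls and members of the induced class. With probability $1-o(1)$, every problem in round $t$ of every simulated run has a valid answer in $\mathcal M_t$. By induction on $t$, the real run is then one of the simulated runs.

**The output.** Fix a transcript and condition on $G_1,\dots,G_T$. The value of the output is an average of $N$ independent variables in $[0,1]$. Its mean is at most
$$\frac1N\sum_x\max_iE[r_i(x)\mid G_1(x),\dots,G_T(x)].$$
Apply Hoeffding's inequality to that value, to the displayed average, and to $V(h)$, with a union bound over transcripts. The regret is at least $\Gamma-\beta$ with probability $1-o(1)$, uniformly in the coins and sample points. For large $N$, some fixed choice of records therefore has failure probability at most $\beta$. □

### 5.2 Counting with Bounded Estimators

We need a mimic that reveals mostly bad labels. The next lemma expresses a count exactly through bounded functions of subsamples, giving the denser subsamples smaller weights.

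**Lemma 5.** *Let $C_1=2058$, let $n\ge1$ be an integer, and let $\Lambda=\lfloor\log n\rfloor$. There are functions $f_0,\dots,f_\Lambda$ with values in $[0,1]$, depending only on $n$, such that for every integer $0\le M\le n$,*
$$M=C_1\sum_{\ell=0}^\Lambda2^\ell\,E f_\ell\big(\mathrm{Bin}(M,2^{-\ell})\big).$$

*Proof.* Let $N_0=M$ and $N_{\ell+1}\sim\mathrm{Bin}(N_\ell,1/2)$, so that $2^\ell N_\ell$ is a martingale. Put $n_\ell=n2^{-\ell}\ge1$ and $\theta_\ell=n_\ell+6n_\ell^{3/4}\le7n_\ell$. Let $J$ be the largest $\ell\le\Lambda$ with $N_\ell\le\theta_\ell$. It exists because $N_0\le n$. Define
$$a_\ell(j)=E\big[2^\Lambda N_\Lambda\,I(J=\ell)\mid N_\ell=j\big].$$
By the Markov property, $a_\ell$ does not depend on $M$. Also $M=\sum_\ell Ea_\ell(N_\ell)$. It therefore suffices to show $a_\ell\le C_12^\ell$ and to set $f_\ell=a_\ell/(C_12^\ell)$.

If $j>\theta_\ell$, then $a_\ell(j)=0$. Suppose $j\le\theta_\ell$. For $\ell=\Lambda$ we have $j\le14$, and the bound holds.

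For $\ell<\Lambda$, the event $J=\ell$ requires $N_{\ell+1}>\theta_{\ell+1}$, and hence
$$2N_{\ell+1}-j>2\theta_{\ell+1}-\theta_\ell=6(2^{1/4}-1)\,n_\ell^{3/4}\ge n_\ell^{3/4}.$$
The left side is a sum of $j$ random signs, with fourth moment at most $3j^2\le147n_\ell^2$. So the event $N_{\ell+1}>\theta_{\ell+1}$ has probability at most $147/n_\ell$. By the martingale property,
$$a_\ell(j)\le E\big[2^{\ell+1}N_{\ell+1}I(N_{\ell+1}>\theta_{\ell+1})\mid N_\ell=j\big]\le2^{\ell+1}\cdot7n_\ell\cdot\frac{147}{n_\ell}=C_12^\ell.\qquad\square$$

### 5.3 Proof of Theorem 2

Let $K=k-1$ and $\gamma=1/(16C_1)$. Choose $C'$ so that $k\ge C'T$ implies $K\ge T/(4\gamma^2)$. Set
$$\alpha=\min\Big\{\frac14,\ \frac{\gamma K}{T\log(2K)}\Big\}.$$

**The rewards and the hypothesis.** The rewards $r_1,\dots,r_K$ are independent fair bits. Label $k$ is safe, with $r_k=1/2+\gamma$. The state is $r$. For $i\le K$, let
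$$\Pr(h=i\mid r)=\frac\alpha K\Big(2-\frac{1-r_i}{C_1}\Big),$$
and otherwise let $h=k$. Then
$$Er_h=r_k+\alpha\Big(\frac{1/2+\gamma}{2C_1}-2\gamma\Big)\ge r_k+2\gamma\alpha.\tag{6}$$

**The mimic.** First draw a signal $F$. For each $\ell=0,\dots,\lfloor\log K\rfloor$, with probability $\alpha2^\ell/K$ the signal is a pair $(\ell,B)$. Here $B$ contains each label of reward zero independently with probability $2^{-\ell}$. With the remaining probability $p_0\ge1-2\alpha\ge1/2$, the signal is blank.

Let $s\subseteq\{1,\dots,K\}$ have size $n\ge1$, and take $\Lambda$ and $f_\ell$ from Lemma 5. Given $F$, use an independent coin to set $G(s)=1$ with probability
$$\begin{cases}1-f_\ell(|B\cap s|)&\text{if }F=(\ell,B)\text{ with }\ell\le\Lambda,\\[2pt] 0&\text{if }F=(\ell,B)\text{ with }\ell>\Lambda,\\[2pt] \dfrac{\alpha\,(2n-2^{\Lambda+1}+1)}{Kp_0}&\text{if }F\text{ is blank.}\end{cases}$$
All three numbers lie in $[0,1]$. If $s$ contains $M$ labels of reward zero, Lemma 5 gives
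$$\Pr(G(s)=1\mid r)=\frac\alpha K\Big(2^{\Lambda+1}-1-\frac M{C_1}\Big)+\frac\alpha K\big(2n-2^{\Lambda+1}+1\big)=\Pr(h\in s\mid r).$$
Set $G(\emptyset)=0$, and $G(s)=1-G(s^c)$ when $k\in s$. Then $G$ is a mimic.

**The gap.** Seeing independent signals $F_1,\dots,F_T$ is at least as useful as seeing $G_1,\dots,G_T$. Let $S$ be the sum of $2^{-\ell}$ over the signals that are not blank. Then
$$ES\le\frac{\alpha T\log(2K)}K\le\gamma,\qquad\operatorname{Var}S\le\frac{2\alpha T}K.$$
The levels $\ell$ are independent of $r$. Given the levels, the labels behave independently. A label of reward zero avoids all the sets $B$ with probability $\theta=\prod(1-2^{-\ell})\ge1-S$.

So a label $i\le K$ has posterior mean $0$ if it is listed, and otherwise
$$\frac1{1+\theta}\le1-\frac\theta2\le\frac12+\frac S2.$$
Using $(S-2\gamma)_+\le(S-ES)^2/(4\gamma)$, we obtain
$$E\max_iE[r_i\mid F_1,\dots,F_T]\le r_k+\tfrac12E(S-2\gamma)_+\le r_k+\frac{\alpha T}{4\gamma K}\le r_k+\gamma\alpha.$$
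Together with (6), this gives
$$\Gamma\ge\gamma\alpha=\Omega\big(\min\{1,k/(T\log k)\}\big).$$

**Scaling.** Multiplying all rewards by $Z/k$ ensures $|r|\le Z$ and multiplies the gap by $Z/k$.

For a multiclass problem, draw a label $Y$ with
$$\Pr(Y=i\mid r)=\frac{r_i}k+\frac1k\Big(1-\frac{|r|}k\Big),$$
independently of $h$ and the $G_t$ given $r$. Take the state to be $(r,Y)$ and the reward vector to be $e_Y$. Then $G$ is still a mimic. The second term above is the same for all labels, so the gap is $\Gamma/k$.

In either case, Lemma 4 with small enough $\beta$ completes the proof. □

### 5.4 Output Codes and Online Learning

A single round fails on a much smaller example. Let the true label $Y$ be uniform on $\{1,2,3\}$. Let $h$ equal $Y$ with probability $1/2$, and each other label with probability $1/4$. Let $F$ be blank with probability $1/2$, and otherwise a uniformly random wrong label.

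Set $G(\{i\})=1$ exactly when $F$ is a label other than $i$. Extend $G$ by $G(\emptyset)=0$ and complementation. This is a mimic with state $Y$. The accuracy of $h$ is $1/2$, while the best accuracy given $F$ is $\frac12\cdot\frac13+\frac12\cdot\frac12=\frac5{12}$. Lemma 4 gives the following.

**Corollary 4.** *For all $\tau,\beta>0$, every one-round black-box reduction has regret at least $1/12-\beta$, with probability at least $1-\beta$, on some three-class problem with some class and $\tau$-learner.*

An *online output code* runs a fixed finite set of binary online learners and has no other access to the experts. At each step it predicts from $x$, the past, and the learners' current predictions. It then gives each learner a bounded signed importance $\phi$, which may depend on the current example and the past, but not on the current predictions.

**Corollary 5.** *For every online output code on three labels and every horizon $n$, there are an expert $h$, binary learners and a sequence of examples with the following properties. Each learner has regret $O(n^{2/3})$ on every sequence against the experts $I(h(x)\in s)$. On the given sequence, the code has expected regret at least $n/12-o(n)$ against $h$.*

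*Proof.* Present $x=1,\dots,n$ in order, with independent records $(Y,h,G)(x)$ as above. Each learner runs randomized weighted majority [15] on the eight experts $G(x)(s)$. If its regret against the experts $I(h(x)\in s)$ ever exceeds $n^{2/3}$, it restarts on those experts. This gives the first property.

On the random sequence, the terms $\phi\,(G(x)(s)-I(h(x)\in s))$ are bounded martingale differences. By Azuma's inequality, with probability $1-o(1)$ no learner restarts. Before any restart, the predictions depend on the current record only through $G$, so the code is correct with probability at most $5/12$. The expert is correct with probability $1/2$. Fix records for which the expected regret is at least its average. □

## 6 Discussion

**Where the logarithm comes from.** Subsets of any one density suffice to decode $h$ exactly. Lemma 1 says that a learner cannot distort the decoding at many densities at once, so averaging $L$ of them permits steps $L$ times as long. The mimic pays the matching price. It needs one kind of signal for each density, and each kind uses up the same expected number of bad labels per round.

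**Learners with more power.** Theorem 2 concerns reductions that rely only on a regret guarantee with $\tau>0$. An oracle that exactly optimizes $\{(x,s)\mapsto I(h(x)\in s)\}$ and returns the maximizer is already a cost-sensitive learner. Corollary 5 does not cover online reductions that feed current predictions back into the loss, such as those of Cutkosky and Orabona [6]. Nothing here contradicts regret transforms for the Bayes benchmark.

**Few labels.** The lower bound requires $k\ge C'T$. We have not determined the rate when $T$ is much larger than $k$. For the simulation problem of Section 4.3, exact sampling is possible with $O(k)$ observations in expectation, by the Bernoulli race [9].

**Constants.** The constants in both theorems are very large, and we make no claim that MOC is practical as stated. We also do not claim that the factor $TZ$ multiplying the binary regret in Corollary 1 is optimal.
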